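\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{popy}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\1{\mathbf{1}}
\def\h{\mathbf{h}}
\def\cZ{\mathcal{Z}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}

\begin{document}
\title{\bf Distribution-free bounds for increment ratio statistics and their stationarity tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Increment ratio (IR) tests decide between stationarity and nonstationarity by comparing IR statistics with the number $\Lambda_0(0.5)=0.6698\ldots$, which comes from a Gaussian computation. We show that this number keeps its meaning for data that are arbitrarily far from Gaussian. For every strictly stationary strongly mixing sequence, the mean of the IR statistic is asymptotically at most $2/3$, and this is sharp. For every ARIMA process with one unit root, whatever the law of its innovations, the average of this mean over the scales $m,2m,\ldots,pm$, with weights proportional to $1,1/2,\ldots,1/p$, is asymptotically at least $0.6777-C/\log p$, where $C$ is an absolute constant. No finite mean, symmetry, mixing rate or scaling limit is assumed. Hence a multidimensional IR test calibrated on Gaussian fractional processes is consistent on both classes. The second bound follows from a new pointwise inequality for characteristic functions.
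\end{abstract}

\section{Introduction}

We consider time series $X=(X_t)_{t\in\Z}$ of the following two kinds, where $B$ is the backward shift.

\medskip\noindent
{\bf Assumption $SM$:} {\em $X$ is strictly stationary, and its strong mixing coefficients $\alpha_X(j)$ tend to $0$.}

\medskip\noindent
{\bf Assumption $L(d)$, $d\in\{0,1\}$:} {\em $(1-B)^dX_t=c(B)\varepsilon_t$, where
\begin{enumerate}
\item the $\varepsilon_t$ are i.i.d. and not constant;
\item $c$ is analytic in a neighbourhood of the closed unit disc, and $c(1)\neq0$;
\item $\E\log^+|\varepsilon_0|<\infty$, unless $c$ is a polynomial.
\end{enumerate}}

\noindent
The last condition only serves to define $c(B)\varepsilon_t$. Thus $L(0)$ and $L(1)$ contain the usual ARMA and unit root ARIMA models with arbitrary innovations. Since $\varepsilon_t$ is not centered, $L(1)$ allows a drift, and it contains every nondegenerate random walk.

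The IR statistic $IR_N(m)$, recalled in \eqref{defIR}, is due to Surgailis {\it et al.} (2008). For a Gaussian process with memory parameter $d$ it converges to $\Lambda_0(d)$, where $\Lambda_0$ is an explicit increasing function. Bardet and Dola (2012a) combined the scales $m,2m,\ldots,pm$. In Bardet and Dola (2012b, 2016) they obtained a central limit theorem (CLT) which includes the border $d=0.5$, and derived stationarity and nonstationarity tests. On the scale of the IR statistic, the border is
\begin{equation}\label{border}
\Lambda_0(0.5)=\Lambda\Big(\frac{9\log3}{8\log2}-2\Big)=0.66982\ldots,\qquad
\Lambda(r)=\frac2\pi\arctan\sqrt{\frac{1+r}{1-r}}+\frac1\pi\sqrt{\frac{1+r}{1-r}}\,\log\frac2{1+r}.
\end{equation}
The function $\Lambda$ is a Gaussian integral. Yet Bardet and Dola (2012b) apply their tests to powers of financial returns whose empirical kurtosis reaches several thousand. With heavy tails the limit of $IR_N(m)$ depends on the marginal law, and there may be no scaling limit from which to compute it. This raises the following question. {\em Can the law of the data alone carry the IR statistic across the border \eqref{border}?}

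We prove that it cannot under $SM$ or $L(0)$, and that it cannot under $L(1)$ once enough scales are averaged. The answer is summarized by
\begin{equation}\label{chain}
\underbrace{2/3}_{\text{upper bound under }SM\text{ or }L(0)}<\quad\Lambda_0(0.5)\quad<\underbrace{\lambda_*:=1-\frac5{13}\Big(\frac{4G}\pi-\log\frac{25}{18}\Big)=0.67779\ldots}_{\text{lower bound under }L(1)\text{, on average over scales}}
\end{equation}
where $G$ is Catalan's constant. In terms of $d$, the two bounds are about $0.48$ and $0.54$.

The closest earlier results on increment ratios of non-Gaussian data rely on a scaling limit. Bardet and Surgailis (2011) identify the limit of an IR statistic when a tangent process exists, in particular for L\'evy processes with a stable tangent. Vai\v{c}iulis (2009) uses an increment ratio to estimate the tail index of i.i.d. data. We know of no earlier bound relating the IR statistic to the border \eqref{border} for all laws. The theory of Dickey--Fuller type tests with infinite variance also works in stable domains of attraction (Phillips, 1990, Cavaliere {\it et al.}, 2018). Tests based on ranks or signs do avoid moments (Breitung and Gouri\'eroux, 1997, de Jong {\it et al.}, 2007), but they are not designed to locate the border $d=0.5$. Other tests for that border (Giraitis {\it et al.}, 2006, Ould Haye and Philippe, 2026) are set in a second order framework. Here one statistic with one threshold serves both purposes.

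Section \ref{upper} gives the upper bound and Section \ref{lower} the lower bound. The tests are in Section \ref{tests}, together with what remains open. Section \ref{proofs} contains the proofs, and the Appendix the lemmas they use.

\section{The increment ratio statistic of a weakly dependent sequence}\label{upper}

For $z=(z_1,z_2)\in\R^2$ put $\|z\|=|z_1|+|z_2|$ and $\psi(z)=|z_1+z_2|/\|z\|$. We set $\psi(0)=2/3$; this convention only matters when there are ties. For $m\geq1$ and $N>3m$ define
\begin{equation}\label{defIR}
Z_m(X)=\Big(\sum_{t=1}^{m}(X_{t+m}-X_t),\ \sum_{t=m+1}^{2m}(X_{t+m}-X_t)\Big),\qquad
IR_N(m)=\frac1{N-3m}\sum_{k=0}^{N-3m-1}\psi\big(Z_m(X_{k+\cdot})\big).
\end{equation}
All our processes have strictly stationary increments. Therefore
$$\lambda_X(m):=\E\big[IR_N(m)\big]=\E\,\psi\big(Z_m(X)\big)$$
does not depend on $N$. The constant $2/3$ first appears through a permutation argument, like the one behind the classical turning point test.

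\begin{popy}\label{iid}
If $X$ is i.i.d., then $5/9\leq\lambda_X(m)\leq2/3$ for every $m\geq1$.
\end{popy}

Under $SM$, adjacent block sums need not be asymptotically independent, as the example $X_t=\varepsilon_t-\varepsilon_{t-1}$ shows. The upper bound survives nevertheless.

\begin{thm}\label{T1}
Assume that $SM$ or $L(0)$ holds. Then
$$\limsup_{m\to\infty}\lambda_X(m)\leq\frac23,$$
and $IR_N(m)-\lambda_X(m)\to0$ in probability when $m\to\infty$ and $N/m\to\infty$. There are i.i.d. sequences for which $\lambda_X(m)\to2/3$.
\end{thm}

\section{The multidimensional statistic of a unit root process}\label{lower}

Let $W$ be the random walk with $W_0=0$ and $W_t-W_{t-1}=\varepsilon_t$. With $h(t)=(1-|t-1|)_+$ and $\h(t)=(h(t),h(t-1))$, we have
\begin{equation}\label{ZW}
Z_m(W)=m\sum_{i=1}^{3m}\varepsilon_i\,\h\Big(\frac{i-1}m\Big).
\end{equation}
We first replace the regular grid by random times. Let $(T_i)$ be i.i.d., uniform on $[0,3]$ and independent of $(\varepsilon_i)$, and put
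$$\cZ_n=\sum_{i=1}^n\varepsilon_i\,\h(T_i).$$
Define $g(z)=1-\psi(z)$ for $z\neq0$ and $g(0)=0$. The next inequality is the core of the paper. It has no remainder term.

\begin{prop}\label{sumrule}
For every law of the $\varepsilon_i$ and every $t\in(0,1)$,
$$\sum_{n\geq1}\frac{t^n}n\,\E\,g(\cZ_n)\leq(1-\lambda_*)\sum_{n\geq1}\frac{t^n}n.$$
\end{prop}

This suggests giving the scales $m,2m,\ldots,pm$ the weights
$$w_j=\frac1{jH_p}\quad(1\leq j\leq p),\qquad H_p=\sum_{j=1}^p\frac1j.$$

\begin{thm}\label{T2}
There is an absolute constant $C_0$ such that, for every $X$ satisfying $L(1)$ and every $p\geq1$,
$$\liminf_{m\to\infty}\ \sum_{j=1}^pw_j\,\lambda_X(jm)\geq\lambda_*-\frac{C_0}{H_p}.$$
If $X$ is a random walk with atomless increments, the inequality holds for each $m\geq1$, without the limit. Moreover, under $L(1)$, $IR_N(m)-\lambda_X(m)\to0$ in probability when $m\to\infty$ and $N/m\to\infty$.
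\end{thm}

By \eqref{chain} we can fix an integer $p_0$ with $\lambda_*-C_0/H_{p_0}>\Lambda_0(0.5)$. It depends neither on the law of the innovations nor on the filter $c$. For many usual models one scale is enough.

\begin{prop}\label{onescale}
\begin{enumerate}
\item Assume $L(1)$. Suppose that, for some $a_m>0$, $W_m/a_m$ converges in law to a limit which is not almost surely $0$. Then $\lambda_X(m)$ converges, and its limit is at least $\lambda_*$.
\item Let $X_t-X_{t-1}=\sigma_t\eta_t$, where $(\sigma_t)$ is positive, strictly stationary and independent of the standard Gaussian white noise $(\eta_t)$. Then $\lambda_X(m)\geq\Lambda(0)>0.72$ for every $m\geq1$.
\end{enumerate}
\end{prop}

\begin{rem}\label{counter}
In Theorem \ref{T2} it would not be enough to assume that the increments of $X$ satisfy $SM$. Add an independent Gaussian random walk to the i.i.d. sequence used in Step 4 of the proof of Theorem \ref{T1}. The sum has $1$-dependent increments, and that step shows that $\lambda_X(m)\to2/3$.
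\end{rem}

\section{Stationarity and nonstationarity tests}\label{tests}

We recall the class $IG(d,\beta)$ of Bardet and Dola (2012b). The process $X$ is Gaussian. If $d<0.5$, let $f$ be its spectral density and $\delta=-2d$. If $d\geq0.5$, let $f$ be the spectral density of its stationary increments and $\delta=2-2d$. One requires $f(x)=|x|^\delta\big(c_0+c_1|x|^\beta+O(|x|^{\beta+\epsilon})\big)$ with $c_0,\epsilon>0$, and $f'(x)=O(|x|^{\delta-1})$.

Let $-0.5<d<1.25$, $0<\beta\leq2$, $m\to\infty$ and $N/m\to\infty$. Under $IG(d,\beta)$ it is known that $\lambda_X(m)\to\Lambda_0(d)$ and that, for a matrix $\Gamma_p(d)$ depending only on $p$ and $d$,
\begin{equation}\label{CLT}
\sqrt{N/m}\,\big(IR_N(jm)-\lambda_X(jm)\big)_{1\leq j\leq p}\ \stackrel{\mathcal L}{\longrightarrow}\ \mathcal N\big(0,\Gamma_p(d)\big).
\end{equation}
For $d=0.5$, moreover, $\lambda_X(m)=\Lambda_0(0.5)+O(m^{-\beta}\log m)$. See Bardet and Dola (2012a) and Bardet and Dola (2012b, Proposition 1 and Property 2.1).

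Fix a level $\alpha\in(0,1/2)$, and let $q_{1-\alpha}$ be the standard Gaussian quantile. Take $s_p>0$ with $s_p^2\geq w^\intercal\Gamma_p(0.5)\,w$, where $w=(w_j)_{1\leq j\leq p}$. With $\overline{IR}_N=\sum_{j=1}^pw_j\,IR_N(jm)$, define
$$\overline S_N=\1_{\overline{IR}_N>\Lambda_0(0.5)+s_pq_{1-\alpha}\sqrt{m/N}}\,,\qquad
\overline T_N=\1_{\overline{IR}_N<\Lambda_0(0.5)-s_pq_{1-\alpha}\sqrt{m/N}}\,.$$
Stationarity is rejected when $\overline S_N=1$, and nonstationarity is rejected when $\overline T_N=1$.

\begin{thm}\label{T3}
Let $p$ be fixed, $m\to\infty$ and $N/m\to\infty$.
\begin{enumerate}
\item Under $SM$, under $L(0)$, or under $IG(d,\beta)$ with $-0.5<d<0.5$, we have $\P(\overline S_N=0,\ \overline T_N=1)\to1$.
\item Under $L(1)$ with $p\geq p_0$, or under $IG(d,\beta)$ with $0.5<d<1.25$, we have $\P(\overline S_N=1,\ \overline T_N=0)\to1$. If $X$ satisfies $L(1)$ and one of the conditions of Proposition \ref{onescale}, this holds for every $p\geq1$.
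\item Under $IG(0.5,\beta)$, with $m\sim CN^a$ and $(1+2\beta)^{-1}<a<1$, both rejection probabilities converge to a limit at most $\alpha$. This limit is $\alpha$ if $s_p^2=w^\intercal\Gamma_p(0.5)\,w$.
\end{enumerate}
\end{thm}

\begin{rem}
The Gaussian assertions are immediate from \eqref{CLT}; the new ones concern $SM$, $L(0)$ and $L(1)$. Their scope has three limits. First, we have not evaluated $p_0$, and the value given by the proof would be far too large for practice. We do not know whether $p_0=1$ is admissible. Second, $\lambda_*$ is not claimed to be optimal; the best constant is at most the Gaussian value $\Lambda_0(1)\simeq0.7735$. Third, we use the weights $w_j$ and a deterministic $m$. The generalized least squares weights and the data-driven scale of Bardet and Dola are not covered.
\end{rem}

\section{Proofs}\label{proofs}

The letter $C$ denotes constants that may change from line to line. We have $\psi=1-g-\frac13\1_{\{0\}}$, and $g$ is lower semicontinuous. Since $\|z\|=\max(|z_1+z_2|,|z_1-z_2|)$,
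\begin{equation}\label{gform}
g(z)=\Big(1-\Big|\frac{z_1+z_2}{z_1-z_2}\Big|\Big)_+\quad\text{if }z_1\neq z_2,\qquad g(z)=0\quad\text{if }z_1=z_2.
\end{equation}
Also, for $z\neq0$ and any $z'$,
\begin{equation}\label{lip}
|\psi(z)-\psi(z')|\vee|g(z)-g(z')|\leq2\,\|z-z'\|/\|z\|.
\end{equation}

\begin{proof}[Proof of Property \ref{iid}]
Put $\Psi(s_1,s_2,s_3)=\psi(s_2-s_1,s_3-s_2)$. Then $\psi(Z_m(X))$ is the value of $\Psi$ at the sums of $X$ over three consecutive blocks of length $m$. Take three numbers, not all equal, and let $a,b\geq0$ be their successive gaps after sorting. The mean of $\Psi$ over their six permutations is
\begin{equation}\label{three}
\frac13\Big(1+\frac a{a+2b}+\frac b{b+2a}\Big)=\frac23-\frac{ab}{(a+2b)(b+2a)}\in\Big[\frac59,\frac23\Big].
\end{equation}
For three equal numbers the mean is $2/3$. The block sums are exchangeable, and the result follows.
\end{proof}

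\begin{proof}[Proof of Theorem \ref{T1}]
Assume first $SM$. We treat the two cases of Lemma \ref{dicho} in turn.

\medskip\noindent
{\bf Step 1.} Suppose that case (i) holds, and fix an integer $L$. The largest atom of $S_m=X_1+\cdots+X_m$ tends to $0$. So we can split $\R$ into intervals $I_1<\cdots<I_L$, depending on $m$, with $\P(S_m\in I_i)\to1/L$. Choose $x_i\in I_i$.

For fixed $q$, deleting the last $q$ terms of a block changes its sum by a variable whose law does not depend on $m$. By (i), the probability that this moves the sum to another interval tends to $0$. The shortened blocks are separated by $q$ indices. Hence the three block sums fall in a given box $I_i\times I_j\times I_l$ with probability within $2\alpha_X(q)+o(1)$ of $L^{-3}$. As $q$ is arbitrary, this probability tends to $L^{-3}$.

Consider the six regions of $\R^3$ on which the strict order of $s_1,s_2,s_3$ is fixed. On each region, $\Psi$ is monotone in each variable, in a direction that depends only on the region and the variable. Indeed $\Psi=1$ if $s_2$ is the median, $\Psi=(s_3-s_1)/(2s_2-s_1-s_3)$ if $s_1<s_3<s_2$, and the other cases are symmetric.

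Discard the $O(L^2)$ triples $(i,j,l)$ which contain $1$ or $L$, or two indices at distance less than $3$. For any other triple, move each index by $\pm1$ in the direction that does not decrease $\Psi$. This gives $(i',j',l')$ such that $\Psi\leq\Psi(x_{i'},x_{j'},x_{l'})$ on $I_i\times I_j\times I_l$. The map $(i,j,l)\mapsto(i',j',l')$ preserves the order of the indices and is a translation for each order, so it is injective. By \eqref{three},
$$\lambda_X(m)\leq\frac1{L^3}\sum_{i,j,l}\Psi(x_i,x_j,x_l)+\frac CL+o(1)\leq\frac23+\frac CL+o(1).$$
Let $m\to\infty$ and then $L\to\infty$.

\medskip\noindent
{\bf Step 2.} In case (ii), $Z_m(X)=D(Y_0,Y_m,Y_{2m},Y_{3m})$, where $D$ is defined in Lemma \ref{four}. An event $\{Y_0\in A\}$ can be approximated in probability by events depending on finitely many $X_t$. Strong mixing therefore gives
\begin{equation}\label{prod}
\P(Y_{im}\in A_i,\ 0\leq i\leq3)\to\prod_{i=0}^3\P(Y_0\in A_i)\quad\text{for all Borel sets }A_i.
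\end{equation}
Let $Y^*$ be a vector of four independent copies of $Y_0$. By \eqref{prod} and lower semicontinuity, $\liminf\E g(Z_m(X))\geq\E g(D(Y^*))$.

On the set $\{D=0\}$ each coordinate is determined by the other three. So the law of $Y^*$, restricted to this set, is carried by countably many quadruples of atoms. Applying \eqref{prod} to these points, and then Fatou's lemma, we get $\liminf\P(Z_m(X)=0)\geq\P(D(Y^*)=0)$. Consequently $\limsup\lambda_X(m)\leq\E\psi(D(Y^*))$, which is at most $2/3$ by Lemma \ref{four}.

\medskip\noindent
{\bf Step 3.} The terms in \eqref{defIR} lie in $[0,1]$, so under $SM$
$$\mathrm{Var}\big(IR_N(m)\big)\leq\frac C{N-3m}\Big(m+\sum_{j\leq N}\alpha_X(j)\Big)\to0.$$
Under $L(0)$, Lemma \ref{arma} and stationarity show that the IR statistics of $X$ and of $\varepsilon$ differ by a quantity tending to $0$ in $L^1$. Both assertions then follow from the i.i.d. case.

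\medskip\noindent
{\bf Step 4.} Let $X$ be i.i.d. with $\P(\log X_0>x)=x^{-2}$ for $x\geq1$. The gap between the two largest of $\log X_1,\ldots,\log X_{3m}$, divided by $\sqrt m$, converges in law to a positive variable. So, with probability tending to $1$, the largest $X_t$ exceeds all the others by a factor larger than any fixed power of $m$. Then $\psi(Z_m(X))$ is close to $0$ if this term lies in the middle block, and close to $1$ otherwise. Hence $\lambda_X(m)\to2/3$. Adding a Gaussian random walk changes $Z_m$ by $O_\P(m^{3/2})$, which is negligible here. This proves Remark \ref{counter} as well.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sumrule}]
The plan is to majorize $g$ by logarithms of linear forms, whose expectations can be written with characteristic functions. As in Spitzer (1956), the weights $t^n/n$ then turn powers of characteristic functions into logarithms.

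Any $\varepsilon_i$ is an almost sure limit of functions of $\varepsilon_i$ whose modulus is bounded and bounded away from $0$. By lower semicontinuity of $g$ and Fatou's lemma, we may assume that $\varepsilon_i$ itself has this property.

\medskip\noindent
{\bf Step 1.} Write $\cZ_n=(U_n,V_n)$ and $Y_{n,k}=U_n+kV_n$, for $k\in[-1,4/5]$, $k\neq0$. The law of $h(T_1)+kh(T_1-1)$ is the equal mixture of the uniform laws between $0$ and $1$, between $k$ and $1$, and between $0$ and $k$. Hence $Y_{n,k}$ has a density bounded by $C/|k|$, and $|Y_{n,k}|\leq Cn$. It follows that
\begin{equation}\label{dom}
\E\big|\log|Y_{n,k}|\big|\leq C+\log n+\log(1/|k|).
\end{equation}
Let $\tau\in(0,1)$ be the auxiliary variable defined in \eqref{tau}; note that $\E_\tau\log(1/\tau)<\infty$. The change $T_i\mapsto3-T_i$ exchanges $U_n$ and $V_n$, and $U_n\neq V_n$ almost surely. So Lemma \ref{major} gives
\begin{equation}\label{step1}
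\frac{13}5\,\E g(\cZ_n)\leq\frac{4G}\pi-\log\frac{10}9+\delta_n,\qquad\delta_n:=\E_\tau\E\log|Y_{n,-\tau}|-\E\log|Y_{n,4/5}|.
\end{equation}

\medskip\noindent
{\bf Step 2.} Let $\phi_k$ be the characteristic function of $Y_{1,k}$, and put $q=1/t-1>0$. For $\epsilon>0$,
$$L_\epsilon(y):=\frac12\log\Big(1+\frac{y^2}{\epsilon^2}\Big)=\int_0^\infty e^{-\epsilon\xi}(1-\cos\xi y)\frac{d\xi}\xi.$$
Since $\sum_nt^n\Re(\phi_k^n)/n=-\log|1-t\phi_k|$, Tonelli's theorem gives, for $s>0$,
\begin{equation}\label{spitzer}
\sum_{n\geq1}\frac{t^n}n\,\E L_\epsilon(sY_{n,k})=\int_0^\infty e^{-\epsilon\xi}\log\frac{|q+1-\phi_k(s\xi)|}q\,\frac{d\xi}\xi.
\end{equation}
The integrand is nonnegative.

Fix $\xi$, and define $A(\cdot)$ as in Lemma \ref{key}, with $\nu$ the law of $\xi\varepsilon_1$. The mixture described in Step 1 gives
$$q+1-\phi_k(\xi)=\frac13\Big(A(1)+\frac{A(1)-kA(k)}{1-k}+A(k)\Big)=\frac{(2-k)A(1)+(1-2k)A(k)}{3(1-k)}.$$
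This equals $A(1)$ for $k=1/2$, and $2A(1)-A(4/5)$ for $k=4/5$. For $k=-\tau$ it equals $(1-v)A(1)+vA(-\tau)$, with $v$ as in \eqref{tau}. Also $q+1-\phi_{1/2}(4\xi/5)=A(4/5)$. Hence Jensen's inequality and Lemma \ref{key} yield, for every $\xi$,
$$\E_\tau\log|q+1-\phi_{-\tau}(\xi)|+\log|q+1-\phi_{1/2}(\xi)|\leq\log|q+1-\phi_{4/5}(\xi)|+\log|q+1-\phi_{1/2}(4\xi/5)|.$$

\medskip\noindent
{\bf Step 3.} By \eqref{spitzer}, the last inequality implies
$$\sum_{n\geq1}\frac{t^n}n\,\E\Big[\E_\tau L_\epsilon(Y_{n,-\tau})-L_\epsilon(Y_{n,4/5})+L_\epsilon(Y_{n,1/2})-L_\epsilon\big(\tfrac45Y_{n,1/2}\big)\Big]\leq0.$$
The bracket is unchanged if $L_\epsilon(y)$ is replaced by $L_\epsilon(y)+\log\epsilon$, which decreases to $\log|y|$ as $\epsilon\downarrow0$. By \eqref{dom} and dominated convergence, $\sum_n(t^n/n)\big(\delta_n+\log\frac54\big)\leq0$. We insert this in \eqref{step1} and use $\frac{10}9\cdot\frac54=\frac{25}{18}$.
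\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
In this proof all constants are absolute. Fix $m$. Let $\varepsilon'_l=W_{lm}-W_{(l-1)m}$, and let $\cZ'_n$ be built from $(\varepsilon'_l)$ as $\cZ_n$ is from $(\varepsilon_i)$. For $j\geq1$ consider
$$Q_j=\sum_{i=1}^{3jm}\varepsilon_i\,\h\Big(\frac{\lceil i/m\rceil}j\Big)=\sum_{l=1}^{n}\varepsilon'_l\,\h\Big(\frac lj\Big),\qquad n\in\{3j,3j+1,3j+2\}.$$
The two sums agree because $\h$ vanishes on $[3,\infty)$.

We apply Lemma \ref{compare} three times, with $\eta=C/j$. With the variables $\varepsilon_i$, it compares both $Z_{jm}(W)/(jm)$ (see \eqref{ZW}) and $Q_j$ with $\cZ_{3jm}$. With the variables $\varepsilon'_l$, it compares $Q_j$ with $\cZ'_n$. We obtain
$$\big|\E g(Z_{jm}(W))-\E g(\cZ'_n)\big|\leq Cj^{-1/5},\qquad n\in\{3j,3j+1,3j+2\}.$$
Take $t=p/(p+1)$, so that $\sum_{n\leq3p+2}(1-t^n)/n\leq3$. Since $1/j-\sum_{n=3j}^{3j+2}1/n=O(j^{-2})$, Proposition \ref{sumrule} applied to $(\varepsilon'_l)$ gives
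$$\sum_{j=1}^p\frac{\E g(Z_{jm}(W))}j\leq C+\sum_{n=3}^{3p+2}\frac{\E g(\cZ'_n)}n\leq C_0+(1-\lambda_*)\log(p+1).$$
As $\log(p+1)\leq H_p$, it follows that
$$\sum_{j=1}^pw_j\lambda_W(jm)\geq\lambda_*-\frac{C_0}{H_p}-\frac13\sum_{j=1}^pw_j\,\P\big(Z_{jm}(W)=0\big).$$
The last sum is $0$ for atomless increments, and it tends to $0$ in general by Lemma \ref{arma}. By the same lemma, the IR statistics of $X$ and $W$ differ by a quantity tending to $0$ in $L^1$. Finally, the terms of \eqref{defIR} for $W$ are $3m$-dependent, so the variance of their mean is $O(m/N)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{onescale}]
1. The limit law is a nonzero constant or a nondegenerate stable law. By Skorokhod's theorem for i.i.d. arrays, $(W_{[mt]}/a_m)_{t\geq0}$ converges in the Skorokhod space to the associated L\'evy process $L$. Hence $Z_m(W)/(ma_m)$ converges in law to $\int\h\,dL$. The first coordinate of this vector is again a nonzero constant or a nondegenerate stable variable, so the vector is almost surely nonzero. Therefore $\lambda_W(m)$ converges, and so does $\lambda_X(m)$ by Lemma \ref{arma}. By Theorem \ref{T2} the limit is at least $\lambda_*-C_0/H_p$ for every $p$.

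2. Given $(\sigma_t)$, the vector $(U,V)=Z_m(X)$ is centered Gaussian, with correlation $r\in[0,1)$ by \eqref{ZW}. Put $S=\log|U/V|$. Then $g(U,V)=2(1+e^{|S|})^{-1}\1_{UV<0}$. Since $U/V$ has a Cauchy law, there is $s_0$ such that
$$\P\big(S\in ds,\ UV<0\,\big|\,(\sigma_t)\big)=\frac{\sqrt{1-r^2}\,ds}{2\pi(\cosh(s-s_0)+r)}\leq\frac{ds}{2\pi\cosh(s-s_0)}.$$
The convolution of two even functions that decrease on $[0,\infty)$ is largest at $0$. So the conditional mean of $g$ is at most its value for $r=s_0=0$, which is $1-\Lambda(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Both critical values tend to $\Lambda_0(0.5)$. Items 1 and 2 follow from \eqref{chain}, Theorems \ref{T1} and \ref{T2}, Proposition \ref{onescale} and, in the Gaussian case, \eqref{CLT}. In item 3 the bias is $o(\sqrt{m/N})$, and \eqref{CLT} applies.
\end{proof}

\section*{Appendix}

We begin with the lemmas used for the upper bound. The first combines the alternative between dissipation and tightness, due to Bradley (1994), with the following theorem of Schmidt (1977); see also Bradley (1995). If the partial sums of a strictly stationary ergodic sequence $X$ are tight, then $X_t=Y_t-Y_{t-1}$ almost surely, where $Y_t$ is a fixed measurable function of $(X_{t+j})_{j\in\Z}$.

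\begin{lemma}\label{dicho}
Assume $SM$ and put $S_n=X_1+\cdots+X_n$. Then one of the following holds:
\begin{enumerate}
\item[(i)] $\sup_x\P(|S_n-x|\leq K)\to0$ for every $K>0$;
\item[(ii)] $X_t=b+Y_t-Y_{t-1}$, with $b\in\R$ and $Y$ as above.
\end{enumerate}
\end{lemma}

\begin{proof}
We include the argument for completeness. Let $\varphi_n$ be the characteristic function of $S_n$, and suppose that (i) fails for some $K$. By Esseen's concentration inequality, there are $\delta>0$ and infinitely many $m$ such that $\epsilon^{-1}\int_0^\epsilon|\varphi_m|\geq2\delta$ for all $\epsilon\leq1/K$.

For $m\geq r(n+q)$, split $S_m$ into $r$ blocks of length $n$, each followed by a gap of length $q$, and a remainder. The covariance inequality for bounded variables gives
$$|\varphi_m(u)|\leq|\varphi_n(u)|^r+16r\alpha_X(q)+r\,\E|e^{iuS_q}-1|.$$
Given $r$, choose $q$ and then $\epsilon\leq1/K$ so that the last two terms add up to at most $\delta$ on $[0,\epsilon]$. Then $\epsilon^{-1}\int_0^\epsilon|\varphi_n|^r\geq\delta$ for every $n$.

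Let $\widetilde S_n$ be the symmetrization of $S_n$, and $\pi_n=\P(|\widetilde S_n|>1/\epsilon)$. We have $|\varphi_n(u)|^r\leq\exp\big(-\frac r2\E(1-\cos u\widetilde S_n)\big)$. If $\pi_n>0$, Jensen's inequality gives
$$\delta\leq\sup_{x>1/\epsilon}\frac1\epsilon\int_0^\epsilon e^{-r\pi_n(1-\cos ux)/2}du\leq\frac C{\sqrt{r\pi_n}}.$$
As $r$ is arbitrary, $(\widetilde S_n)$ is tight. So $(S_n-b_n)$ is tight, where $b_n$ is a median of $S_n$. By stationarity $b_{n+n'}-b_n-b_{n'}$ is bounded, whence $b_n=bn+O(1)$ for some $b$. We apply Schmidt's theorem to $(X_t-b)$.
\end{proof}

\begin{lemma}\label{four}
Let $D(y_0,y_1,y_2,y_3)=(y_2-2y_1+y_0,\ y_3-2y_2+y_1)$. The mean of $\psi\circ D$ over the $24$ permutations of any four real numbers is at most $2/3$.
\end{lemma}

\begin{proof}
This is clear if the numbers are all equal. Otherwise we show that the mean of $g\circ D$ is at least $1/3$. The sum and the difference of the coordinates of $D$ are
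$$P=(y_0+y_3)-(y_1+y_2),\qquad Q=(y_0-y_3)+3(y_2-y_1).$$
For each of the three splittings of the numbers into two pairs, take the absolute difference of the two pair sums. After scaling, these three values are $1\geq b\geq c\geq0$. Each of them is the value of $|P|$ for eight permutations. If $x$ and $y$ are the other two values, then $\{|y_0-y_3|,|y_2-y_1|\}=\{(x+y)/2,|x-y|/2\}$. So, on those eight permutations, $|Q|$ takes each of the values $|2x\pm y|$ and $|x\pm2y|$ twice.

Let $k(s)=\frac1{2+s}+\frac1{2-s}+\frac1{1+2s}$. We use \eqref{gform} and keep eight of the twelve terms. Twelve times the mean of $g\circ D$ is then at least
$$\big(3-c\,k(b)\big)+\big(3-b\,k(c)\big)+\Big(1-\frac1{2b+c}\Big)_++\Big(1-\frac1{b+2c}\Big)_+.$$
By convexity, $k(s)\leq2-s/3$ on $[0,1]$. Also $(1-1/u)_+\geq(u-1)/3$ on $[0,3]$. So the expression is at least $\frac{16}3-b-c+\frac23bc$. This is affine in each variable and is at least $4$ at the corners of $[0,1]^2$, hence on the whole square.
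\end{proof}

The next two lemmas allow us to perturb coefficients without any moment assumption.

\begin{lemma}\label{compare}
Let $n\geq2$. Let $\varepsilon_1,\ldots,\varepsilon_n$ be i.i.d. with any law, and let $T_{(1)}<\cdots<T_{(n)}$ be the order statistics of $T_1,\ldots,T_n$. Then $Z=\sum_i\varepsilon_i\h(T_{(i)})$ has the law of $\cZ_n$. Let $\h_i\in\R^2$ be deterministic, with $\|\h_i-\h(3i/n)\|\leq\eta$, and put $Z'=\sum_i\varepsilon_i\h_i$. Then
$$\E|g(Z)-g(Z')|+\E|\psi(Z)-\psi(Z')|\leq C\,(\eta+n^{-1/2})^{2/5},$$
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Condition on the unordered sample. Then $\varepsilon_i=x_{\pi(i)}$, with $x$ fixed and $\pi$ a uniform permutation, and $Z$ has the law of $\sum_ix_i\h(T_i)$. This proves the first claim. If $x=0$, then $Z=Z'$. Otherwise put
$$s=\Big|\sum_ix_i\Big|,\qquad r=\Big(\sum_ix_i^2\Big)^{1/2},\qquad M=\max(r,s),\qquad\kappa=\eta+n^{-1/2}.$$

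The vectors $e_i=\h_i-\h(T_{(i)})$ are independent of $\pi$, and $\E\|e_i\|^2\leq C\kappa^2$. The formulas for the mean and variance of a linear permutation statistic give
$$\E\|Z-Z'\|^2\leq C\,\E\Big[\frac{s^2}{n^2}\Big\|\sum_ie_i\Big\|^2+\frac{r^2}{n-1}\sum_i\|e_i\|^2\Big]\leq C\kappa^2M^2.$$

Next we show that $\P(\|Z\|\leq uM)\leq Cu^{2/3}$ for all $u>0$. We may assume $u\leq1/3$. The variable $h(T_1)-h(T_1-1)$ is uniform on $[-1,1]$. So the difference of the coordinates of $Z$ has a log-concave density with variance $r^2/3$, and this density is bounded by $C/r$. This gives the claim if $r\geq u^{1/3}M$. If $r<u^{1/3}M$, then $M=s$. The sum of the coordinates of $Z$ has mean $\pm2s/3$ and variance at most $r^2$, so Chebyshev's inequality gives the claim.

By \eqref{lip}, the quantity to be bounded is at most $C(u^{2/3}+\kappa/u)$. Take $u=\kappa^{3/5}$.
\end{proof}

\begin{lemma}\label{arma}
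Assume $L(d)$. Let $X^0=\varepsilon$ if $d=0$ and $X^0=W$ if $d=1$. Then, as $m\to\infty$,
$$\P\big(Z_m(X^0)=0\big)\to0\qquad\text{and}\qquad\E\big|\psi(Z_m(X))-\psi(Z_m(X^0))\big|\to0.$$
\end{lemma}

\begin{proof}
We may take $c(1)=1$. We use the Beveridge--Nelson decomposition (see Phillips and Solo, 1992). Write $c(z)=1+(1-z)\tilde c(z)$ if $d=0$, and $c(z)=1+b(1-z)+(1-z)^2\tilde c(z)$ if $d=1$. The sequence $Y=\tilde c(B)\varepsilon$ is well defined and strictly stationary. Up to a term that does not depend on $t$,
$$X_t=X^1_t+Y_t-Y_{t-1},\qquad\text{with }X^1=\varepsilon\text{ if }d=0,\quad X^1=W+b\varepsilon\text{ if }d=1.$$
So $Z_m(X)-Z_m(X^1)=D(Y_0,Y_m,Y_{2m},Y_{3m})$ is tight.

The first coordinates of $Z_m(X^0)$ and $Z_m(X^1)$ are linear in the $\varepsilon_i$, and the number of their coefficients of modulus at least $1$ tends to infinity. By the Kolmogorov--Rogozin inequality, their moduli tend to infinity in probability. This gives the first assertion. By \eqref{lip}, it also gives the second with $X^1$ in place of $X^0$.

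It remains to compare $X^1$ with $X^0$ when $d=1$. Both $Z_m(X^0)/m$ and $Z_m(X^1)/m$ have the form of $Z'$ in Lemma \ref{compare}, with $n=3m$ and $\eta=O(1/m)$. We compare each with the same $Z$.
\end{proof}

We now prove the three inequalities behind Proposition \ref{sumrule}. Let $\theta$ be uniform on $(0,\pi/2)$, write $\E_\tau$ for the mean over $\theta$, and put
\begin{equation}\label{tau}
\tau=\tan^2(\theta/2),\qquad v=\frac{1+2\tau}{3(1+\tau)}.
\end{equation}
The density of $\tau$ on $(0,1)$ is $2/(\pi\sqrt\tau(1+\tau))$. We have $\E_\tau\tau=\frac4\pi-1$, $\E_\tau\tau^2=1-\frac8{3\pi}$ and $\E_\tau(1+\tau)^{-1}=\frac12+\frac1\pi$. Hence
\begin{gather*}
v_0:=\E_\tau v=\frac12-\frac1{3\pi}<0.394,\qquad v_1:=\E_\tau[v\tau]=\frac3\pi-\frac56<0.122,\qquad v_0+v_1>0.515,\\
v_2:=\E_\tau[v\tau(1+\tau)]=\frac13-\frac4{9\pi}<0.192.
\end{gather*}

\begin{lemma}\label{major}
Let $\ell_k(z)=\frac12\log|(z_1+kz_2)(z_2+kz_1)|$. If $z_1\neq z_2$, then
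$$\frac{13}5\,g(z)\leq\frac{4G}\pi-\log\frac{10}9+\E_\tau\ell_{-\tau}(z)-\ell_{4/5}(z).$$
\end{lemma}

\begin{proof}
Let $y=|z_1+z_2|/|z_1-z_2|$. For $r>0$ and $k=(1-r)/(1+r)$,
$$\tfrac12\log|y^2-r^2|=\log(1+r)+\ell_k(z)-\log|z_1-z_2|.$$
The value $r=1/9$ gives $k=4/5$, and $r=\sec\theta$ gives $k=-\tau$. Moreover $\E_\tau\log(1+\sec\theta)=4G/\pi$. So the right-hand side in the lemma equals
$$\Phi(y)=\tfrac12\E_\tau\log|y^2-\sec^2\theta|-\tfrac12\log|y^2-1/81|.$$
By the classical formula for the logarithmic potential of the arcsine law, the first term is $\log(1+\sqrt{1-y^2})$ for $y\leq1$ and $\log y$ for $y\geq1$.

By \eqref{gform} we must show that $\Phi(y)\geq2.6\,(1-y)_+$. This is clear for $y\geq1$. If $y^2\leq1/162$, then $\Phi(y)\geq\log(9\times1.99)>2.6$. If $1/162\leq y^2\leq1$, then $|y^2-1/81|\leq y^2$, and so
$$\Phi(y)-2.6\,(1-y)\geq\Phi_1(y):=\log\frac{1+\sqrt{1-y^2}}y-2.6\,(1-y).$$
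The derivative $\Phi_1'(y)=2.6-1/(y\sqrt{1-y^2})$ is negative, then positive, then negative on $(0,1)$. The local minimum is at $y^2=(13-\sqrt{69})/26$, where $\Phi_1(y)>1.500-1.496>0$. Finally $\Phi_1(1)=0$.
\end{proof}

Define
$$\chi(x)=\int_0^1(1-e^{isx})\,ds=R(x)-iI(x),\qquad R(x)=1-\frac{\sin x}x,\qquad I(x)=\frac{1-\cos x}x,$$
and
\begin{gather*}
F(x)=\E_\tau\Big[v\Big((1+\tau)R(x)-|\chi(-\tau x)+\tau\chi(x)|\Big)\Big],\\
\Delta(x)=R(x)-R(4x/5),\qquad J(x)=I(4x/5)-\tfrac45I(x).
\end{gather*}

\begin{lemma}\label{scalar}
For every $x\neq0$, $\ F(x)R(x)\geq\Delta(x)^2+\frac23J(x)^2$.
\end{lemma}

\begin{proof}
Both sides are even, so let $x>0$. Integration by parts gives $\chi(x)=-ix\int_0^1(1-s)e^{isx}ds$. Therefore
\begin{equation}\label{chi}
|\chi(x)|\leq x/2,\qquad|\chi(kx)-k\chi(x)|\leq|k|(1-k)\,x^2/6\quad(|k|\leq1).
\end{equation}
The same formula shows that $R(x)/x^2$ decreases on $(0,\pi]$.

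\medskip\noindent
{\bf Step 1: the case $x\leq\pi$.} Here $x^2/6\leq(\pi^2/6)R(x)\leq1.645\,R(x)$. By \eqref{chi},
$$F\geq(v_0+v_1-1.645\,v_2)R\geq0.199\,R,\qquad|J|\leq\tfrac4{25}\times1.645\,R\leq0.264\,R.$$
Since $R$ increases and $R(x)/x^2$ decreases, $0\leq\Delta\leq\frac9{25}R$. Thus $\Delta^2+\frac23J^2\leq0.177\,R^2\leq FR$.

\medskip\noindent
{\bf Step 2: a lower bound for $F$ when $x\geq\pi$.} Let $M=|\chi|$. The triangle inequality and $M-R\leq I^2/(2R)$ give
\begin{equation}\label{Flow}
F(x)\geq\E_\tau\big[v(1-M(\tau x))\big]-v_0\frac{\sin x}x-v_1\frac{I(x)^2}{2R(x)}.
\end{equation}
We claim that the first term is at least $0.316/\sqrt x$.

One checks that $M^2=1-2I'$, so $1-M=I'+\frac12(1-M)^2$. Let $M_0(s)=(1-s/2)\1_{s\leq11/3}$. Then $\int_0^y(1-M)\geq\int_0^yM_0$ for all $y\geq0$. For $y\leq11/3$ this follows from \eqref{chi}. For larger $y$ it follows from
$$\int_0^y(1-M)\geq I(y)+\frac12\int_0^2\Big(1-\frac s2\Big)^2ds\geq\frac13>\frac{11}{36}=\int_0^yM_0.$$
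The product of $v$ and the density of $\tau$ is the positive decreasing function
$$\omega(s)=\frac2{3\pi}\Big(s^{-1/2}-\frac{s^{3/2}}{(1+s)^2}\Big).$$
Consequently
$$\E_\tau\big[v(1-M(\tau x))\big]\geq\int_0^1\omega(s)M_0(sx)\,ds\geq\int_0^{11/(3x)}\omega(s)\Big(1-\frac{sx}2\Big)ds.$$
In the last step we used that $1-sx/2<0$ for $s>1$.

Write $s^{3/2}(1+s)^{-2}=s^{1/3}\omega_1(s)$. The function $\omega_1$ increases on $[0,7/5]$, which contains $[0,11/(3x)]$. So
$$\int_0^{11/(3x)}s^{1/3}\omega_1(s)\Big(1-\frac{sx}2\Big)ds\leq\omega_1\Big(\frac2x\Big)\int_0^{11/(3x)}s^{1/3}\Big(1-\frac{sx}2\Big)ds\leq0,$$
because $\frac34-\frac3{14}\cdot\frac{11}3<0$. The second term of $\omega$ can therefore be dropped. The first contributes $\frac2{3\pi}\cdot\frac79\sqrt{11/(3x)}\geq0.316/\sqrt x$, which proves the claim.

\medskip\noindent
{\bf Step 3: conclusion when $x\geq\pi$.} Put $\zeta=\frac54e^{4ix/5}-e^{ix}$ and $b=0.45-0.2\cos x$. Then
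$$x\Delta=\Im\zeta,\qquad xJ=b-\Re\zeta,\qquad|\zeta|^2=\tfrac1{16}+5\sin^2(x/10).$$
Since $\frac23(b-u)^2\leq u^2+2b^2$ for real $u$, we get $x^2(\Delta^2+\frac23J^2)\leq|\zeta|^2+2b^2$. By \eqref{Flow} it is enough to prove
\begin{equation}\label{last}
0.316\,x^{3/2}\geq Q(x):=v_0\,x\sin x+\frac{K(\cos x)+5\sin^2(x/10)}{R(x)},
\end{equation}
where $K(u)=\frac1{16}+2(0.45-0.2u)^2+0.061(1-u)^2$. On $[-1,1]$ the function $K$ is convex and decreasing, with $K(-1)=1.1515$, $K(0)=0.5285$ and $K(1)=0.1875$. In particular $K(u)\leq0.67-0.482u$.

Let $x_0=5\pi/2$. The convex function $0.316\,x^{3/2}$ lies above its tangent $\ell$ at $x_0$. We have $\ell(2\pi)>4.86$ and $\ell(x_0)>6.95$, and the slope of $\ell$ exceeds $1.32$. For $x\geq2\pi$ we also have $\sin x\leq0.13\,x$, so $R(x)\geq0.87$. There are three ranges.
\begin{itemize}
\item On $[\pi,2\pi]$, $\sin x\leq0$ and $R\geq1$, so $Q(x)\leq1.152+x^2/20$. The function $0.316\,x^{3/2}-x^2/20$ increases on this interval and exceeds $1.26$ at $\pi$.
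\item On $[2\pi,x_0]$, $\cos x\geq0$, so $Q(x)\leq0.0513\,x^2+\big(0.529+5\sin^2(x/10)\big)/0.87$. This bound is convex on the interval. It is less than $4.63$ at $2\pi$ and less than $6.66$ at $x_0$, so it lies below $\ell$.
\item On $[x_0,\infty)$, $5\sin^2(x/10)\leq2.5+(x-x_0)/2$. Grouping the terms in $\sin x$ and $\cos x$, we get
$$Q(x)\leq\sqrt{(0.394\,x)^2+0.555^2}+3.644+0.575\,(x-x_0).$$
This bound is less than $6.8$ at $x_0$ and its derivative is less than $0.97$, so it lies below $\ell$.
\end{itemize}
This proves \eqref{last}.
\end{proof}

\begin{lemma}\label{key}
Let $q>0$, let $\nu$ be a finite positive measure on $\R\setminus\{0\}$, and put $A(k)=q+\int\chi(kx)\,\nu(dx)$. Then
$$|A(1)|\ \E_\tau\big|(1-v)A(1)+vA(-\tau)\big|\leq|A(4/5)|\ \big|2A(1)-A(4/5)\big|.$$
\end{lemma}

\begin{proof}
Write $A=A(1)=|A|(\gamma+i\sigma)$ and $\varrho=\Re A=q+\int R\,d\nu$. Thus $\gamma=\varrho/|A|\in(0,1]$ and $\sigma^2=1-\gamma^2$. Put
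$$a=\frac1\varrho\int\Delta\,d\nu,\qquad c=\frac1\varrho\int J\,d\nu,\qquad\overline F=\frac1\varrho\int F\,d\nu.$$
By the Cauchy--Schwarz inequality and Lemma \ref{scalar}, $a^2+\frac23c^2\leq\overline F$.

\medskip\noindent
{\bf Step 1: the left-hand side.} We have
$$(1-v)A+vA(-\tau)=\big(1-v(1+\tau)\big)A+v\big(A(-\tau)+\tau A\big),$$
and $1-v(1+\tau)=\frac23(1-\tau)\geq0$. By the triangle inequality and the definition of $F$,
$$\E_\tau\big[v\,|A(-\tau)+\tau A|\big]\leq\varrho\,(v_0+v_1-\overline F).$$
Since $v_0+v_1>1/2$, it follows that
\begin{equation}\label{left}
\frac{\E_\tau|(1-v)A+vA(-\tau)|}{|A|}\leq1-(v_0+v_1)(1-\gamma)-\gamma\overline F\leq1-\frac{1-\gamma}2-\gamma\Big(a^2+\frac23c^2\Big).
\end{equation}

\medskip\noindent
{\bf Step 2: the right-hand side.} Let $z=1-A(4/5)/A$. The right-hand side in the lemma equals $|A|^2|1-z^2|$, which is at least $|A|^2(1-\Re z^2)$. With $b=\sigma/5+\gamma c$ we have $z=(\gamma-i\sigma)(\gamma a+ib)$. Hence
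$$\Re z^2=|z|^2-2(\Im z)^2=\gamma a^2+b^2-\big[\gamma(1-\gamma)a^2+2\gamma^2(b-\sigma a)^2\big].$$
The Cauchy--Schwarz inequality, applied to $b=\sigma a+(b-\sigma a)$, gives
$$b^2\leq\Big(\frac{1+\gamma}\gamma+\frac1{2\gamma^2}\Big)\big[\gamma(1-\gamma)a^2+2\gamma^2(b-\sigma a)^2\big].$$
Therefore
$$\Re z^2\leq\gamma a^2+\frac{1+2\gamma}{1+2\gamma+2\gamma^2}\,b^2.$$
The same inequality, applied to $b=\sigma/5+\gamma c$, gives
$$b^2\leq\Big(\frac{2(1+\gamma)}{25}+\frac{3\gamma}2\Big)\Big(\frac{1-\gamma}2+\frac23\gamma c^2\Big).$$
Now $(0.08+1.58\gamma)(1+2\gamma)\leq1+2\gamma+2\gamma^2$ on $[0,1]$, since this amounts to $1.16\gamma^2\leq0.92+0.26\gamma$. We conclude that
$$\Re z^2\leq\frac{1-\gamma}2+\gamma\Big(a^2+\frac23c^2\Big).$$
Together with \eqref{left}, this proves the lemma.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BD12a} Bardet, J.-M. and Dola, B. (2012a). Adaptive estimator of the memory parameter and goodness-of-fit test using a multidimensional increment ratio statistic. {\it J. Multivariate Anal.} 105; arXiv:1010.0426.
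\bibitem{BD12b} Bardet, J.-M. and Dola, B. (2012b). Semiparametric stationarity tests based on adaptive multidimensional increment ratio statistics. arXiv:1207.2453.
\bibitem{BD16} Bardet, J.-M. and Dola, B. (2016). Semiparametric stationarity and fractional unit roots tests based on data-driven multidimensional increment ratio statistics. arXiv:1601.05682.
\bibitem{BS} Bardet, J.-M. and Surgailis, D. (2011). Measuring the roughness of random paths by increment ratios. {\it Bernoulli} 17; arXiv:0802.0489.
\bibitem{B94} Bradley, R.C. (1994). On the dissipation of partial sums from a stationary strongly mixing sequence. {\it Stochastic Process. Appl.} 54, 281--290.
\bibitem{B95} Bradley, R.C. (1995). On a theorem of K. Schmidt. {\it Statist. Probab. Lett.} 24, 9--12.
\bibitem{BG} Breitung, J. and Gouri\'eroux, C. (1997). Rank tests for unit roots. {\it J. Econometrics} 81.
\bibitem{CGT} Cavaliere, G., Georgiev, I. and Taylor, A.M.R. (2018). Unit root inference for non-stationary linear processes driven by infinite variance innovations. {\it Econometric Theory} 34, 302--348.
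\bibitem{JAS} de Jong, R.M., Amsler, C. and Schmidt, P. (2007). A robust version of the KPSS test based on indicators. {\it J. Econometrics} 137.
\bibitem{GLP} Giraitis, L., Leipus, R. and Philippe, A. (2006). A test for stationarity versus trends and unit roots for a wide class of dependent errors. {\it Econometric Theory} 22.
\bibitem{OP} Ould Haye, M. and Philippe, A. (2026). From nonstationarity to stationarity via $1/f$ noise: discrete Fourier transforms and sample mean asymptotics for testing. arXiv:2605.28339.
\bibitem{P90} Phillips, P.C.B. (1990). Time series regression with a unit root and infinite-variance errors. {\it Econometric Theory} 6.
\bibitem{PS} Phillips, P.C.B. and Solo, V. (1992). Asymptotics for linear processes. {\it Ann. Statist.} 20.
\bibitem{Sch} Schmidt, K. (1977). {\it Cocycles on Ergodic Transformation Groups}. Macmillan, Delhi.
\bibitem{Sp} Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. {\it Trans. Amer. Math. Soc.} 82.
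\bibitem{STV} Surgailis, D., Teyssi\`ere, G. and Vai\v{c}iulis, M. (2008). The increment ratio statistic. {\it J. Multivariate Anal.} 99.
\bibitem{V} Vai\v{c}iulis, M. (2009). An estimator of the tail index based on increment ratio statistics. {\it Lith. Math. J.} 49.
\end{thebibliography}

\end{document}
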